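# Fixed-Point Delayed Subgradient Methods: Exact Conditions on Delays and Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pankoon, Nimana and Cho proved that, for bounded delays and vanishing nonsummable step sizes, every bounded run of their fixed-point delayed subgradient method has a subsequence converging to a solution. We determine exactly which bounded nonsummable step sizes and which delay bounds, possibly unbounded, guarantee this conclusion. We also determine exactly when the whole sequence is guaranteed to approach the solution set; the original hypotheses turn out to be enough. Boundedness of the run need not be assumed when the solution set and the subgradients are bounded. For delays at most $\tau$, we show that the worst-case error after $N$ iterations has order $\min\{1,(\tau+1)/\sqrt N\}$, so no choice of step sizes recovers the order $\sqrt{(\tau+1)/N}$ known for projections. Inexact and distributed versions are covered, and we prove convergence of the whole sequence for image inpainting.

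**Key words:** Convex Optimization, Unbounded Delay, Firmly Nonexpansive, Fixed Point, Lower Bound, Subgradient Method.

**MSC Classification:** 47H10; 47J25; 65K05; 90C25.

## 1. Introduction

This paper is concerned with the problem
$$
\text{minimize } f(x)\quad\text{subject to } x\in C:=\operatorname{Fix}(T), \tag{1.1}
$$
where $f:\mathbb R^d\to\mathbb R$ is convex and $T:\mathbb R^d\to\mathbb R^d$ is firmly nonexpansive. We write $f^*$ for the optimal value and $\mathcal S$ for the solution set, which is always assumed to be nonempty.

For smooth and strongly convex $f$, Yamada's hybrid steepest descent method [13] solves (1.1) using $T$ in place of the projection onto $C$. Iiduka [5] treated nonsmooth objectives by a subgradient version of this method. Recently, Pankoon, Nimana and Cho [10] introduced the *fixed-point delayed subgradient method* (FDSM),
$$
x_{n+1}=Tx_n-\alpha_n\widetilde\nabla f(Tx_{n-\tau_n}),
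$$
where $\widetilde\nabla f$ denotes a subgradient. Their main theorem [10, Theorem 3.10] assumes that the delays and the iterates are bounded, that $\alpha_n\to0$, and that $\sum\alpha_n=\infty$. It concludes that some subsequence converges to a point of $\mathcal S$. For strictly convex $f$, the whole sequence converges [10, Corollary 3.11].

Stale subgradients go back at least to Nedić, Bertsekas and Borkar [8]. For smooth stochastic problems, Zhou et al. [14] match several growth rates of the delays with particular step sizes. The closest condition to ours is due to Redder, Ramaswamy and Karl [11]. For stochastic approximation with a Lipschitz drift and square-summable steps, they identify the key sufficient condition: the sum of the steps over the delay interval tends to zero. We know of no earlier necessary and sufficient condition for the FDSM.

Define the *age* of the subgradient used at step $n$, and the accumulated age, by
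$$
\delta_n:=\sum_{k=n-\tau_n}^{n}\alpha_k,\qquad 
\Delta_\ell(n):=\sum_{k\in I_\ell(n)}\alpha_k\min\{1,\delta_k\}. \tag{1.2}
$$
Here the *window* $I_\ell(n)$ is the shortest block of indices ending at $n-1$ whose step sizes sum to at least $\ell$. Our two conditions are
$$
\liminf_{n\to\infty}\Delta_\ell(n)=0\quad\text{for every }\ell>0, \tag{D1}
$$
$$
\lim_{n\to\infty}\Delta_1(n)=0. \tag{D2}
$$
We prove the following results.

1. Among bounded nonsummable step sizes, an optimal cluster point is guaranteed for all bounded runs with delays at most $\tau_n$ **if and only if** (D1) holds. Convergence of $\operatorname{dist}(x_n,\mathcal S)$ to zero is guaranteed **if and only if** (D2) holds. When $n-\tau_n$ is nondecreasing, both equivalences hold for the single schedule $\{\tau_n\}$ (Theorem 3.8). The hypotheses of [10] imply (D2).
2. Under (D2), the run is bounded whenever $\mathcal S$ and the subgradients are bounded (Theorem 3.10). For piecewise affine data and $\delta_n\to0$, a bounded run converges to one solution, even if there are many (Theorem 3.11).
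3. The worst-case error depends linearly on the delay bound. One problem in $\mathbb R^4$ shows this for all step sizes simultaneously (Theorem 3.2).

Several of our tools have antecedents. Proving approximate feasibility first and optimality second follows the undelayed analysis of Helou Neto and De Pierro [4]. Rescaling at infinity to prove boundedness is in the spirit of Borkar and Meyn [2]. Counting sign changes over a delay interval is a classical device for delay equations; see Mallet-Paret [7].

Section 2 collects the facts we need. Section 3 contains the rates and the convergence theorems. Section 4 treats the inexact and distributed methods, Section 5 treats image inpainting, and Section 6 concludes.

## 2. Preliminaries

For a nonempty closed convex set $X$, let $P_X$ be the metric projection and $d_X$ the distance function. We call an operator $T$ with $C=\operatorname{Fix}(T)\neq\emptyset$ *admissible* if it has the following two properties. First, for some $\nu>0$,
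$$
\|Tx-z\|^2\le\|x-z\|^2-\nu\|x-Tx\|^2\qquad(x\in\mathbb R^d,\ z\in C). \tag{2.1}
$$
Second, $u_i\to u$ and $u_i-Tu_i\to0$ imply $u\in C$. The set $C$ is then closed and convex. The next three facts are standard; see [1, 3, 12].

**Fact 2.1.** *Let $T$ be firmly nonexpansive with $C\ne\emptyset$. Then $T$ is nonexpansive and admissible with $\nu=1$, the operator $\mathrm{Id}-T$ is monotone, and $\langle x-Tx,Tx-z\rangle\ge0$ for all $x\in\mathbb R^d$ and $z\in C$.*

**Fact 2.2.** *Call $U$ $\frac13$-averaged if $3U-2\,\mathrm{Id}$ is nonexpansive. The composition of two $\frac13$-averaged operators is firmly nonexpansive.*

**Fact 2.3.** *A convex function $f:\mathbb R^d\to\mathbb R$ is Lipschitz on bounded sets. For each $\varepsilon\ge0$, the sets*
$$
\partial_\varepsilon f(x):=\{g: f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\ \text{ for all }y\}
$$
*are nonempty, and they are uniformly bounded as $x$ ranges over a bounded set.*

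**Lemma 2.4.** *Let $T$ be admissible, $X$ bounded and $\rho>0$. There is $c>0$ such that $d_C(Tx)\le d_C(x)-c$ whenever $x\in X$ and $d_C(x)\ge\rho$.*

*Proof.* By compactness and the second property of $T$, there is $c'>0$ with $\|x-Tx\|\ge c'$ for all such $x$. Taking $z=P_Cx$ in (2.1) gives $d_C(Tx)^2\le d_C(x)^2-\nu c'^2$. The claim follows because $d_C$ is bounded on $X$. ∎

## 3. The FDSM and Convergence Results

> **Algorithm 1 (FDSM [10]).**
>
> **Initialization:** Choose $x_0\in\mathbb R^d$, steps $\alpha_n>0$ and integer delays $0\le\tau_n\le n$. Put $\sigma_n:=n-\tau_n$.
>
> **Iterative Step:** With $y_k:=Tx_k$ and $g_k\in\partial f(y_k)$, set
> $$x_{n+1}:=y_n-\alpha_ng_{\sigma_n}.$$

The restriction $\tau_n\le n$ corresponds to the convention $x_0=x_{-1}=\cdots$ of [10]. Our upper bounds and convergence proofs also allow a different subgradient at $y_k$ each time that point is used.

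We call the delays *ordered* if $\{\sigma_n\}$ is nondecreasing. Constant and cyclic delays are ordered, as is every schedule that always uses the newest subgradient received.

### 3.1. Convergence for the Best-Achieved Function Values

**Theorem 3.1.** *Let $G,R>0$ satisfy $\|g_n\|\le G$ for all $n$ and $d_{\mathcal S}(x_0)\le R$. Let $N\ge1$, and let $\beta_k$ be the sum of $\alpha_n$ over all $n<N$ with $\sigma_n\le k\le n$. Then*
$$
\min_{n<N}f(y_n)-f^*\le\frac{R^2+G^2\sum_{k<N}\beta_k^2}{2\sum_{n<N}\alpha_n}.
$$
*If $\tau_n\le\tau$ and $\alpha_n=R/(G(\tau+1)\sqrt N)$, the left-hand side is at most $GR\min\{1,(\tau+1)/\sqrt N\}$.*

*Proof.* Put $z=P_{\mathcal S}x_0$ and $D_k=\|y_{k+1}-y_k\|$. Fact 2.1 at $x_{n+1}$ gives
$$
2\alpha_n\langle g_{\sigma_n},y_{n+1}-z\rangle\le2\langle y_n-y_{n+1},y_{n+1}-z\rangle=\|y_n-z\|^2-\|y_{n+1}-z\|^2-D_n^2.
$$
The subgradient inequality gives
$$
f(y_{\sigma_n})-f^*\le\langle g_{\sigma_n},y_{n+1}-z\rangle+G\sum_{k=\sigma_n}^nD_k .
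$$
Combining these and summing, we obtain
$$
2\sum_{n<N}\alpha_n\big(f(y_{\sigma_n})-f^*\big)\le R^2+\sum_{k<N}(2G\beta_kD_k-D_k^2)\le R^2+G^2\sum_{k<N}\beta_k^2. \tag{3.1}
$$
For the last assertion, use $\beta_k\le(\tau+1)\alpha_0$ and $f(y_0)-f^*\le GR$. ∎

Up to constants, the bounded-delay estimate can also be extracted from [10, Lemma 3.8]. If $T$ is a projection, then $D_k\le G\alpha_k$, and (3.1) yields the better order $\sqrt{(\tau+1)/N}$ familiar from delayed online learning [6]. The next theorem shows that this better order is impossible for firmly nonexpansive operators in general.

**Theorem 3.2.** *Let $\tau\ge7$ and $N\ge1$. There are a convex $G$-Lipschitz function $f$ on $\mathbb R^4$, a firmly nonexpansive $T$ and a point $x_0$ with $R=d_{\mathcal S}(x_0)>0$ that have the following property. For every positive sequence $\{\alpha_n\}$, the FDSM with $\tau_n=\min\{n,\tau\}$ and a suitable choice of subgradients satisfies*
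$$
\min_{n\le N}\min\{f(x_n),f(y_n)\}-f^*\ge\frac{GR}{150}\min\Big\{1,\frac{\tau+1}{\sqrt N}\Big\}.
$$

*Proof.* The operator will make a half-turn in $\tau$ iterations, so that part of each stale subgradient points in the wrong direction. Write points as $(s,u,w)\in\mathbb R\times\mathbb R\times\mathbb C$, and put
$$
\theta=\frac\pi\tau<\frac12,\qquad \lambda=1-2\theta^2\in\Big[\frac12,1\Big),\qquad \epsilon=\min\Big\{1,\frac1{\theta\sqrt N}\Big\}.
$$
Let $K=\{(u,w):|w|\le\epsilon u\}$, $Q=\frac12(\mathrm{Id}+P_K)$ and $U(u,w)=(u,\lambda e^{i\theta}w)$. Define
$$
T(s,u,w)=\big(s/2,\ UQ(u,w)\big),\qquad f(s,u,w)=\max\Big\{s-1,\ \frac{\epsilon u}3+|w|\Big\}.
$$

The operator $3Q-2\,\mathrm{Id}=\frac14\mathrm{Id}+\frac34(2P_K-\mathrm{Id})$ is nonexpansive. So is $3U-2\,\mathrm{Id}$, because
$$
|3\lambda e^{i\theta}-2|^2\le(3\lambda-2)^2+6\lambda\theta^2=1-3(1-\lambda)(2\lambda-1)\le1.
$$
Hence $T$ is firmly nonexpansive by Fact 2.2.

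Neither $Q$ nor $U$ increases the norm. Moreover, $Q$ decreases it strictly outside $K$, and $U$ does so when $w\ne0$. Thus $C=\{(0,u,0):u\ge0\}$, $\mathcal S=\{0\}$ and $f^*=0$. We take $x_0=(4,1,0)$, $R=\sqrt{17}$ and $G=\sqrt{10}/3$.

Let $\Phi(s,u,w)=u+\epsilon|w|/3$, so that $f\ge\epsilon u/3+|w|\ge\epsilon\Phi/3$. Suppose that $\Phi(x)>0$, and put
$$
\xi=\frac{\max\{|w|-\epsilon u,0\}}{1+\epsilon^2}.
$$
Since $u+\epsilon|w|>0$, the projection $P_K$ increases $u$ by $\epsilon\xi$ and shortens $w$ by $\xi$ without changing its direction. So $Q$ raises $\Phi$ by $\epsilon\xi/3$. Then $U$ lowers it by at most $\epsilon(1-\lambda)|w|/3$, where $|w|\le\epsilon\Phi(x)+2\xi$. As $2(1-\lambda)\le1$, we get
$$
\Phi(Tx)\ge\Big(1-\frac23\epsilon^2\theta^2\Big)\Phi(x)\ge\Big(1-\frac2{3N}\Big)\Phi(x). \tag{3.2}
$$
Also, $T$ multiplies $w$ by a nonnegative multiple of $e^{i\theta}$.

Now run the recursion with $g_0=(1,0,0)$ and $g_k=(0,\epsilon/3,e^{ik\theta})$ for $k\ge1$. We claim that
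$$
w(y_n)\in[0,\infty)\,e^{in\theta},\qquad s(y_n)\le2^{1-n},\qquad \Phi(y_n)\ge\Big(1-\frac2{3N}\Big)^n. \tag{3.3}
$$
This holds for $y_0=(2,1,0)$. Assume it for $n$. If $n\le\tau$, subtracting $\alpha_ng_0$ only lowers $s$. If $n>\tau$, then $e^{i(n-\tau)\theta}=-e^{in\theta}$, so the step lowers $u$ by $\epsilon\alpha_n/3$ and raises $|w|$ by $\alpha_n$.

In both cases $w(x_{n+1})\in[0,\infty)e^{in\theta}$ and
$$
\Phi(x_{n+1})=\Phi(y_n),
$$
whatever the value of $\alpha_n$. Applying $T$ and (3.2) proves (3.3) for $n+1$.

The first term defining $f$ is active at $y_0$. By (3.3), the second is active at every $y_k$ with $k\ge1$, and $e^{ik\theta}$ is a subgradient of $|\cdot|$ at $w(y_k)$. Hence $g_k\in\partial f(y_k)$ for all $k$.

Finally, Bernoulli's inequality gives $\Phi\ge1/3$ at $x_n$ and $y_n$ for $n\le N$. At these points,
$$
f\ge\frac\epsilon9\ge\frac7{72\pi}\min\Big\{1,\frac{\tau+1}{\sqrt N}\Big\},
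$$
and $7/(72\pi)>\sqrt{170}/450=GR/150$. ∎

For $\tau\le6$, a matching lower bound follows with $T=\mathrm{Id}$ from the classical bound of order $GR/\sqrt N$ in dimension greater than $N$ [9, Theorem 3.2.1]. The order in Theorem 3.1 is therefore exact for all $\tau$ and $N$.

### 3.2. Convergence of the Generated Sequence

The following assumption is in force for the rest of the paper.

**Assumption 3.3.** $\bar\alpha:=\sup_n\alpha_n<\infty$ *and* $\sum_n\alpha_n=\infty$.

Put $t_n=\sum_{k<n}\alpha_k$, so that $\delta_n=t_{n+1}-t_{\sigma_n}$. The *weight* of an index set is the sum of its step sizes. For $t_n\ge\ell$, we have $I_\ell(n)=\{p,\dots,n-1\}$, where $p$ is the largest index with $t_p\le t_n-\ell$. The weight of this window lies in $[\ell,\ell+\alpha_p)$, so $p\to\infty$ as $n\to\infty$. Since $\delta_k\ge\alpha_k$,
$$
\Delta_\ell(n)\le\gamma<1\quad\Longrightarrow\quad\alpha_k\le\sqrt\gamma\ \text{ for all }k\in I_\ell(n). \tag{3.4}
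$$

The first lemma bounds the motion during a delay independently of how many times $T$ is applied.

**Lemma 3.4.** *Suppose that $\|g_n\|\le G$ for all $n$. Then any two of the points $x_i,y_i$ with $\sigma_k\le i\le k+1$ are at distance at most $2d_C(x_{\sigma_k})+2G\delta_k$.*

*Proof.* Let $z=P_Cx_{\sigma_k}$. We have $\|y_i-z\|\le\|x_i-z\|$ and $\|x_{i+1}-z\|\le\|y_i-z\|+G\alpha_i$. So all the points lie within $d_C(x_{\sigma_k})+G\delta_k$ of $z$. ∎

**Lemma 3.5.** *Let $\{x_n\}$ be a bounded FDSM sequence. Then there is $M>0$ such that, with $\omega_i\equiv0$ and for all $k$,*
$$
\|x_{k+1}-Tx_k\|\le M\alpha_k, \tag{3.5}
$$
$$
d_{\mathcal S}(x_{k+1})^2\le d_{\mathcal S}(x_k)^2-2\alpha_k\big(f(x_k)-f^*\big)+M\alpha_k\min\{1,\ \delta_k+d_C(x_{\sigma_k})+\omega_{\sigma_k}\}. \tag{3.6}
$$

The terms $\omega_i$ will be needed in Section 4.

*Proof.* Take a ball $X$ containing all $x_i$ and $y_i$. Let $G$ bound the subgradients and the Lipschitz constant of $f$ on $X$. Then (3.5) holds for any $M\ge G$. Put
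$$
E_k=\min\{\operatorname{diam}X,\ 2d_C(x_{\sigma_k})+2G\delta_k\},\qquad z=P_{\mathcal S}x_k .
$$
By Lemma 3.4,
$$
\langle g_{\sigma_k},y_k-z\rangle\ge f(y_{\sigma_k})-f^*-GE_k\ge f(x_k)-f^*-2GE_k .
$$
Expanding $\|x_{k+1}-z\|^2$ and using $\|y_k-z\|\le d_{\mathcal S}(x_k)$, we obtain
$$
d_{\mathcal S}(x_{k+1})^2\le d_{\mathcal S}(x_k)^2-2\alpha_k(f(x_k)-f^*)+\alpha_k(4GE_k+G^2\alpha_k).
$$
Since $\alpha_k\le\min\{\bar\alpha,\delta_k\}$, this gives (3.6) for large $M$. ∎

The next two propositions are converse to each other. The first says that a small value of $\Delta_\ell(n)$ forces $x_n$ to be near $\mathcal S$.

**Proposition 3.6.** *Let $T$ be admissible, and let a bounded sequence $\{x_n\}$ satisfy (3.5) and (3.6) with $0\le\omega_i\to0$. For every $\eta>0$, there are $\ell,\gamma>0$ such that $d_{\mathcal S}(x_n)\le\eta$ for all sufficiently large $n$ with $\Delta_\ell(n)\le\gamma$.*

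*Proof.* Take a closed ball $X$ containing the sequence, and $D>0$ with $d_C\le d_{\mathcal S}\le D$ on $X$. By compactness, there are $\mu,\rho>0$ such that
$$
x\in X,\quad d_C(x)\le2\rho,\quad d_{\mathcal S}(x)\ge\eta/2\quad\Longrightarrow\quad f(x)-f^*\ge\mu. \tag{3.7}
$$
Decrease $\rho$ so that $3M\rho\le\mu$, and take $c$ from Lemma 2.4. Put $\ell=3+(D^2+1)/\mu$, and choose $\gamma\in(0,1)$ with
$$
M\sqrt\gamma\le\min\{c/2,\rho,\eta/4\},\qquad 2D\sqrt\gamma\le c,\qquad M\gamma<\min\{1,\eta^2/4\}.
$$
Suppose that $\Delta_\ell(n)\le\gamma$, and write $I_\ell(n)=\{p,\dots,n-1\}$. Let $n$ be so large that $\omega_i\le\rho$ for all $i\ge p$.

*Feasibility.* Let $p\le k<n$. By (3.4) and (3.5), we have $d_C(x_{k+1})\le d_C(x_k)-c/2$ if $d_C(x_k)\ge\rho$, and $d_C(x_{k+1})\le2\rho$ otherwise. By induction,
$$
d_C(x_k)\le\max\{2\rho,\ D-(k-p)c/2\}\qquad(p\le k\le n).
$$
If $t_k\ge t_p+1$, then $k-p\ge1/\sqrt\gamma\ge2D/c$. Thus
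$$
d_C(x_k)\le2\rho\quad\text{whenever } t_p+1\le t_k\le t_n. \tag{3.8}
$$

*Optimality.* Let $q$ be the first index with $t_q\ge t_p+2$; then $t_n-t_q\ge\ell-3$. Let $q\le k<n$. If $\delta_k\le1$, then $t_{\sigma_k}\ge t_p+1$, so (3.8) applies to $x_{\sigma_k}$. In every case, therefore, the minimum in (3.6) is at most $\min\{1,\delta_k\}+3\rho$. By (3.7), whenever $d_{\mathcal S}(x_k)\ge\eta/2$,
$$
d_{\mathcal S}(x_{k+1})^2\le d_{\mathcal S}(x_k)^2-\mu\alpha_k+M\alpha_k\min\{1,\delta_k\}. \tag{3.9}
$$

If (3.9) held for all $q\le k<n$, summation would give $0\le D^2-\mu(\ell-3)+M\gamma<0$. So there is a last index $r\in[q,n)$ with $d_{\mathcal S}(x_r)<\eta/2$. By (2.1) and (3.5), $d_{\mathcal S}(x_{r+1})\le3\eta/4$. Summing (3.9) over $r<k<n$ gives $d_{\mathcal S}(x_n)^2\le9\eta^2/16+M\gamma\le\eta^2$. ∎

**Proposition 3.7.** *Fix $\{\alpha_n\}$, $\{\tau_n\}$ and $\ell,\gamma>0$, and let $T=P_{[0,1]^2}$. There are a strongly convex $f:\mathbb R^2\to\mathbb R$ with $\mathcal S=\{0\}$ and a bounded FDSM sequence, with steps $\alpha_n$ and delays $\tau_n'\le\tau_n$, such that*
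$$
\|x_n\|\ge1/3\quad\text{whenever } t_n\ge\ell\text{ and }\Delta_\ell(n)\ge\gamma .
$$
*Here $\Delta_\ell$ is computed from $\{\tau_n\}$. If $\{\tau_n\}$ is ordered, one can take $\tau_n'=\tau_n$.*

*Proof.* Put $L=\ell+\bar\alpha$, $\epsilon=\gamma/(2L)$ and $\eta=1/(4(L+\epsilon))$. For constants $K_+,K_->\eta$ chosen below, let
$$
f(a,b)=\frac\eta2(a^2+b^2)+\max\{K_+(a-b),\ K_-(b-a)\},\qquad x_0=(1,1).
$$
Write $y_k=(a_k,b_k)$. Give the index $k$ the sign $s_k=+$ if $a_k\ge b_k$, and $s_k=-$ otherwise. Accordingly, choose
$$
g_k=\eta y_k+K_+(1,-1)\qquad\text{or}\qquad g_k=\eta y_k+K_-(-1,1).
$$
The sequence $\{x_n\}$ is bounded, since $y_n$, $g_n$ and $\alpha_n$ are.

Put $\sigma'_k=k-\tau'_k$, and call step $k$ positive or negative according to $s_{\sigma'_k}$. The point $y_{k+1}$ is obtained by moving $y_k$ and then clipping each coordinate to $[0,1]$. Before clipping:

- a positive step lowers $a$, and raises $b$ by at least $(K_+-\eta)\alpha_k$;
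- a negative step raises $a$ by at least $(K_--\eta)\alpha_k$, and lowers $b$ by an amount in $[0,(K_-+\eta)\alpha_k]$;
- either step lowers $a+b$ by at most $2\eta\alpha_k$.

Call $j$ *saturated* if $\max\{a_j,b_j\}=1$. Unless $k+1$ is saturated, clipping lowers neither coordinate. Therefore
$$
a_{k+1}+b_{k+1}\ge\min\{1,\ a_k+b_k-2\eta\alpha_k\}.
$$
Fix $n$ with $\Delta_\ell(n)\ge\gamma$. It suffices to find
$$
\text{a saturated } j\le n\text{ with } t_j\ge t_n-L-\epsilon. \tag{3.10}
$$
Indeed, this gives $a_n+b_n\ge1/2$, and hence $\|x_n\|\ge\|y_n\|\ge1/(2\sqrt2)>1/3$.

Write $I=I_\ell(n)=\{p,\dots,n-1\}$ and $E=\{k\in I:\delta_k\ge\epsilon\}$. The indices in $I\setminus E$ contribute at most $\epsilon L=\gamma/2$ to $\Delta_\ell(n)$. So $E$ has weight at least $\gamma/2$. In both cases below, the constants and the delays do not depend on $n$.

**Case 1: ordered delays.** Take $\tau'_k=\tau_k$ and $K_+=K_-=\eta+2/\epsilon$. A positive step cannot increase $a-b$, and a negative step cannot decrease it. Hence
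$$
s_{k+1}\ne s_k\quad\Longrightarrow\quad s_{\sigma_k}=s_k. \tag{3.11}
$$

We claim that the word $\pi_k=(s_{\sigma_k},\dots,s_k)$ has at most one sign change. This is clear for $k=0$. Since the delays are ordered, $\pi_{k+1}$ is a terminal part of $(\pi_k,s_{k+1})$. If $s_{k+1}=s_k$, no change is added. Otherwise, by (3.11), $\pi_k$ has equal first and last letters, so by the induction hypothesis it has no change at all. This proves the claim.

Take $m\in E$, and let $q$ be the largest index with $t_{m+1}-t_q\ge\epsilon$. Then $\sigma_m\le q\le m$. As $k$ runs from $q$ to $m$, the index $\sigma_k$ is nondecreasing and stays in $[\sigma_{\sigma_m},\sigma_m]$. The signs of these steps are thus read in order from $\pi_{\sigma_m}$, and they change at most once.

So some consecutive steps $i,\dots,j-1$, with $q\le i<j\le m+1$, have a common sign and weight at least $\epsilon/2$. They raise one coordinate to $1$, and $j$ is saturated. Since $t_j\ge t_{q+1}>t_{m+1}-\epsilon\ge t_n-L-\epsilon$, we obtain (3.10).

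**Case 2: arbitrary delay bounds.** Choose $h\in(0,\epsilon/2]$ with $h(2+2L/\epsilon)\le\gamma/4$. Put $K_-=\eta+1/h$, and take $K_+$ so large that
$$
\frac{1+(K_-+\eta)L}{K_+-\eta}<\frac\gamma4 .
$$
Let $j(k)$ be the largest $j\le k$ with $s_j=+$; it exists because $s_0=+$. Call step $k$ *expired* if $t_k-t_{j(k)}>\epsilon/2$. Define the delays recursively by
$$
\sigma'_k=\begin{cases}j(k),&\text{if $k$ is not expired and } j(k)\ge\sigma_k,\\ k,&\text{otherwise.}\end{cases}
$$
In the first alternative the step is positive. In the second we have $j(k)<k$, so the step is negative.

Suppose that none of $p+1,\dots,n$ is saturated. Summing the increments of $b$ over $I$ shows that the positive steps in $I$ have weight less than $\gamma/4$. Summing the increments of $a$ shows that every block of consecutive negative steps in $I$ has weight at most $h$.

Every negative step $k\in E$ is expired. Otherwise we would have $t_{k+1}-t_{j(k)}\le h+\epsilon/2\le\delta_k$. This gives $j(k)\ge\sigma_k$, and the step would be positive.

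The expired steps in $I$ with a common value of $j(k)$ are consecutive and negative, so they have weight at most $h$. Two such values $j<j'$ satisfy $t_{j'}-t_j>\epsilon/2$, and at most one such value is smaller than $p$. Hence there are at most $2+2L/\epsilon$ values, and the expired steps in $I$ have total weight at most $\gamma/4$.

It follows that $E$ has weight less than $\gamma/2$, a contradiction. So some $j\in(p,n]$ is saturated, which gives (3.10). ∎

We can now state the main theorem. Say that $\{\alpha_n\}$ and $\{\tau_n\}$ *guarantee* a property if it holds for every problem (1.1), in every dimension, and for every bounded FDSM sequence with steps $\alpha_n$ and delays $\tau'_n\le\tau_n$.

**Theorem 3.8.** *Under Assumption 3.3, the following statements hold.*

1. *The existence of a subsequence converging to a point of $\mathcal S$ is guaranteed if and only if* (D1) *holds.*
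2. *The convergence $d_{\mathcal S}(x_n)\to0$ is guaranteed if and only if* (D2) *holds. In that case $f(x_n)\to f^*$, and $\{x_n\}$ converges whenever the solution is unique.*
3. *For an infinite index set $\mathcal N$, the convergence $d_{\mathcal S}(x_n)\to0$ along $\mathcal N$ is guaranteed if and only if $\Delta_\ell(n)\to0$ along $\mathcal N$ for every $\ell>0$.*

*If one of these conditions fails, the corresponding property fails for a strongly convex function on $\mathbb R^2$ with $T=P_{[0,1]^2}$. For ordered delays, it fails with $\tau'_n=\tau_n$, and* (D2) *is equivalent to $\delta_n\to0$.*

*Proof.* Reducing the delays does not increase $\Delta_\ell(n)$. So Lemma 3.5 and Proposition 3.6 give sufficiency in (3). Under (D1) they give $\liminf d_{\mathcal S}(x_n)=0$, and boundedness yields the subsequence in (1).

If (D1) fails, there are $\ell,\gamma>0$ with $\Delta_\ell(n)\ge\gamma$ for all large $n$. If the condition in (3) fails, such an inequality holds for infinitely many $n\in\mathcal N$. In both cases Proposition 3.7 provides the required counterexample.

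The window $I_\ell(n)$ is covered by $\lceil\ell\rceil$ consecutive windows of the form $I_1(n')$, whose endpoints tend to infinity with $n$. Hence (D2) implies $\Delta_\ell(n)\to0$ for all $\ell$, and (2) is a special case of (3). The two further conclusions in (2) are immediate from boundedness and the continuity of $f$.

Clearly $\delta_n\to0$ implies (D2). Conversely, let the delays be ordered, and suppose that $\delta_n\ge\epsilon$ with $\epsilon\in(0,1]$ and $n$ large. For $k\in I_{\epsilon/2}(n+1)$, we have
$$
\delta_k\ge\delta_n-(t_{n+1}-t_{k+1})\ge\epsilon/2 .
$$
Thus $\Delta_1(n+1)\ge\epsilon^2/4$. So (D2) forces $\delta_n\to0$. ∎

**Remark 3.9.**

1. Bounded delays and $\alpha_n\to0$ give $\delta_n\to0$. Thus Theorem 3.8 contains [10, Theorem 3.10 and Corollary 3.11], and shows that every cluster point is optimal under their hypotheses.
2. Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let the delays be ordered. Since $(\tau_n+1)\alpha_n\le\delta_n\le(\tau_n+1)\alpha_{\sigma_n}$, condition (D2) holds exactly when $\tau_n=o(n^a)$. If $\liminf\tau_n/n^a>0$, even (D1) fails.
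3. Condition (D2) is unaffected by changing the delays on an index set of finite weight. In particular, it allows $\tau_n=n$ infinitely often. Condition (D1) does not even require $\alpha_n\to0$.

### 3.3. Boundedness and Convergence to a Single Solution

In [10], boundedness of the iterates is a hypothesis. When $\mathcal S$ is bounded, for example when $f$ is strictly convex, the weaker hypothesis of bounded subgradients is enough.

**Theorem 3.10.** *Suppose that* (D2) *holds, $\mathcal S$ is bounded and $\sup_n\|g_n\|<\infty$. Then the FDSM sequence is bounded, and hence $d_{\mathcal S}(x_n)\to0$.*

*Proof.* Translate so that $0\in\mathcal S$. Take $G\ge1$ with $\|g_n\|\le G$, and put $h(x)=\|x\|-\|Tx\|\ge0$. We first show that, for some $c\in(0,1]$,
$$
\|x\|\ge1/c,\quad h(x)\le c\quad\Longrightarrow\quad f(Tx)-f^*-2Gd_C(x)\ge c\|x\|. \tag{3.12}
$$
Otherwise there are points $u_i$ with $r_i=\|u_i\|\to\infty$, $h(u_i)\to0$, $u_i/r_i\to e$, and
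$$
\limsup_i\frac{f(Tu_i)-f^*-2Gd_C(u_i)}{r_i}\le0 .
$$
For $0<r\le r_i$, nonexpansiveness gives $\|Tu_i\|\le r_i-r+\|T(ru_i/r_i)\|$, that is, $h(ru_i/r_i)\le h(u_i)$. Hence $h(re)=0$, and (2.1) gives $re\in C$ for all $r>0$.

Consequently, both $d_C(u_i)$ and $\|Tu_i-r_ie\|$ are at most $\|u_i-r_ie\|=o(r_i)$. Since $\mathcal S$ is bounded, we can fix $r$ with $f(re)>f^*$. By convexity and $f(0)=f^*$,
$$
\frac{f(Tu_i)-f^*}{r_i}\ge\frac{f(rTu_i/r_i)-f^*}{r}\longrightarrow\frac{f(re)-f^*}r>0 .
$$
This contradiction proves (3.12).

Put $\epsilon=c/(16G)$ and $R=8G^2/c$. Let $n$ be so large that $\Delta_1(n)\le\epsilon^2$. Then $I=I_1(n)=\{p,\dots,n-1\}$ has weight in $[1,2]$. Suppose that $\|x_n\|\ge R+3G$. Since $\|x_{i+1}\|\le\|y_i\|+G\alpha_i$, we have
$$
\|x_i\|\ge\|y_i\|\ge R\qquad\text{for all } i<n\text{ with } t_i\ge t_n-3 .
$$

Call $k\in I$ *good* if $\delta_k\le\epsilon$ and $h(x_{\sigma_k})\le c$. For such $k$, Lemma 3.4 and (3.12) give
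$$
\langle g_{\sigma_k},y_k\rangle\ge f(y_{\sigma_k})-f^*-G\|y_k-y_{\sigma_k}\|\ge c\|x_{\sigma_k}\|-2G^2\ge c\|y_k\|-3G^2 .
$$
Therefore
$$
\|x_{k+1}\|^2\le\|y_k\|^2-\alpha_k(2c\|y_k\|-7G^2)\le\|y_k\|^2-c\alpha_k\|y_k\|,
$$
and so $\|x_{k+1}\|\le\|y_k\|-c\alpha_k/2$.

Let $H=\sum_{i\in I}h(x_i)$. The indices in $I$ that are not good fall into three groups.

- Those with $\delta_k>\epsilon$ have weight at most $\Delta_1(n)/\epsilon\le\epsilon$.
- Those with $\delta_k\le\epsilon$ and $\sigma_k<p$ satisfy $t_{k+1}\le t_p+\epsilon$, so they have weight at most $\epsilon$.
- The others satisfy $\delta_k\le\epsilon$ and $\sigma_k=i$ for some $i\in I$ with $h(x_i)>c$. There are at most $H/c$ such $i$, and each accounts for weight at most $\epsilon$.

Summing the changes of the norm over $I$, and using $G+c/2\le2G$, we get
$$
\|x_n\|-\|x_p\|\le-H-\frac c2+2G\Big(2\epsilon+\frac{\epsilon H}c\Big)\le-\frac c4 .
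$$
Thus $\|x_n\|\le\max\{R+3G,\max_{i<n}\|x_i\|\}$ for all large $n$, and the sequence is bounded. Theorem 3.8 finishes the proof. ∎

An operator is *piecewise affine* if $\mathbb R^d$ is a finite union of closed convex polyhedra on each of which it is affine.

**Theorem 3.11.** *Let $T$ be firmly nonexpansive and piecewise affine. Let $f(x)=\phi(Ax)+\psi(x)$, where $A$ is linear (possibly zero), $\phi$ is finite and strictly convex, and $\psi$ is a maximum of finitely many affine functions. If $\delta_n\to0$, every bounded FDSM sequence converges to a point of $\mathcal S$.*

*Proof.* By Theorem 3.8, $d_{\mathcal S}(x_n)\to0$. Since $\sigma_n\to\infty$, Lemma 3.4 gives $x_{n+1}-x_n\to0$ and $y_{\sigma_n}-x_n\to0$. Strict convexity of $\phi$ implies that $A$, and hence $\psi$, is constant on $\mathcal S$.

For $z\in\mathcal S$, consider the linear subspace
$$
V(z)=\{v:z\pm tv\in\mathcal S\text{ for some }t>0\}.
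$$
Choose a cluster point $z$ for which $V=V(z)$ has the largest dimension. There is $r>0$ such that, whenever $\|x-z\|\le2r$, both $T$ and $\psi$ are affine on the segment $[z,x]$, and $\partial\psi(x)\subset\partial\psi(z)$.

For such $x$, we have $\partial f(x)\subset\operatorname{ran}A^\top+\partial\psi(z)\subset V^\perp$. We also have $x-Tx\in V^\perp$. To see this, let $x^t=z+t(x-z)$ with $0<t\le1$, and let $u\in\mathcal S$. Monotonicity gives
$$
0\le\langle x^t-Tx^t,x^t-u\rangle=t\langle x-Tx,x^t-u\rangle .
$$
Dividing by $t$ and letting $t\downarrow0$ yields $\langle x-Tx,z-u\rangle\ge0$ for all $u\in\mathcal S$, which proves the assertion. Consequently, for large $n$,
$$
\|x_n-z\|\le r\quad\Longrightarrow\quad x_{n+1}-x_n\in V^\perp .
$$

Suppose that $x_n\not\to z$, and decrease $r$ so that $\|x_n-z\|>r$ infinitely often. Take a subsequence $x_{n_i}\to z$, and let $m_i$ be the first index after $n_i$ with $\|x_{m_i}-z\|>r$. A cluster point $z'$ of $\{x_{m_i}\}$ satisfies $z'\in\mathcal S$, $\|z'-z\|=r$ and $z'-z\in V^\perp$.

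Since $T$ and $\psi$ are affine on $[z,2z'-z]$, we have $2z'-z\in\mathcal S$. Thus $z'$ is the midpoint of $z$ and another solution, and $V(z')$ contains both $V$ and $z'-z$. This contradicts the choice of $z$. ∎

## 4. Inexact and Distributed Versions

Now let $f=\sum_{j=1}^mf_j$ and $C=\bigcap_{j=1}^m\operatorname{Fix}(T_j)$, where each $f_j:\mathbb R^d\to\mathbb R$ is convex and $\mathcal S\ne\emptyset$. The operators $T_j$ need only be admissible. Consider
$$
x_{n+1}=\frac1m\sum_{j=1}^m\big(T_jx_n-\alpha_ng_{n,j}\big),\qquad g_{n,j}\in\partial_{\varepsilon_{n-\tau_n^j}}f_j\big(T_jx_{n-\tau_n^j}\big), \tag{4.1}
$$
where $0\le\tau_n^j\le n$. This scheme includes both the inexact and the distributed method of [10]. Define $\sigma_n$, $\delta_n$ and $\Delta_\ell$ from $\tau_n:=\max_j\tau_n^j$.

**Theorem 4.1.** *Let $\{x_n\}$ be a bounded sequence generated by (4.1), with $0\le\varepsilon_n\to0$. Under* (D1), *a subsequence converges to a point of $\mathcal S$. Under* (D2), *$d_{\mathcal S}(x_n)\to0$.*

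*Proof.* Put $T=\frac1m\sum_jT_j$, and let $\nu$ be a common constant in (2.1). For $z\in C$, convexity gives
$$
\|Tx-z\|^2\le\|x-z\|^2-\frac\nu m\sum_j\|x-T_jx\|^2 .
$$
Hence $\operatorname{Fix}(T)=C$ and $T$ satisfies (2.1). The same inequality shows that $u_i\to u$ and $u_i-Tu_i\to0$ imply $u_i-T_ju_i\to0$ for every $j$. So $T$ is admissible.

Take a ball $X$ containing all $x_i$ and $T_jx_i$. By Fact 2.3, some $G$ bounds all $\|g_{n,j}\|$ and the Lipschitz constants of the $f_j$ on $X$. This gives (3.5). The proof of Lemma 3.4 applies to the points $x_i$, $Tx_i$ and $T_jx_i$, because none of these operators increases the distance to a point of $C$.

Let $\omega_i=\sup_{k\ge i}\varepsilon_k$, and take $E_k$ and $z=P_{\mathcal S}x_k$ as in Lemma 3.5. Then
$$
\langle g_{k,j},Tx_k-z\rangle\ge f_j(x_k)-f_j(z)-2GE_k-\omega_{\sigma_k}.
$$
Average over $j$ and expand $\|x_{k+1}-z\|^2$ as before. Since $\{\omega_i\}$ is bounded, we obtain (3.6) for the objective $f/m$. Proposition 3.6 now gives both conclusions, as in Theorem 3.8. ∎

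This contains [10, Theorems 4.6 and 5.8]. As conditions on delay bounds, (D1) and (D2) cannot be weakened, because (4.1) includes the FDSM.

## 5. Image Inpainting Problems

The inpainting model used in [10] is
$$
\text{minimize }\|Wx\|_1\quad\text{subject to } x\in\operatorname*{argmin}_u\tfrac12\|Bu-b\|^2, \tag{5.1}
$$
with the firmly nonexpansive operator $Tx=x-\|B\|^{-2}B^\top(Bx-b)$. The objective is not strictly convex. The theory in [10] therefore gives only a convergent subsequence, and only if the iterates are assumed bounded.

**Corollary 5.1.** *For any matrices $W$ and $B\ne0$, any $b$ and any $x_0$, the FDSM with $\sum\alpha_n=\infty$ and $\delta_n\to0$ converges to a solution of (5.1). In particular, this holds for $\alpha_n=\alpha/(n+1)$ with any $\alpha>0$ and any delays $\tau_n=o(n)$.*

*Proof.* Let $Z=\ker B\cap\ker W$. Every increment $x_{n+1}-x_n$ lies in $\operatorname{ran}B^\top+\operatorname{ran}W^\top=Z^\perp$. For $v\in Z$, we have $f(x+v)=f(x)$ and $T(x+v)=Tx+v$. So $\{x_n-P_Zx_0\}$ is an FDSM sequence for the restriction of (5.1) to $Z^\perp$.

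On $Z^\perp$, the function $\|Wx\|_1+\|Bx\|$ is a norm, and $Bx$ is constant on the feasible set. The restricted solution set is therefore nonempty and compact. Since $f$ is Lipschitz, Theorem 3.10 gives boundedness. Theorem 3.11 then gives convergence. ∎

## 6. Conclusions

Conditions (D1) and (D2) describe exactly when bounded runs of the FDSM must have an optimal cluster point, and when they must approach the solution set. They are sharp for arbitrary delay bounds and for each individual ordered schedule. For bounded delays, the worst-case error is linear in the delay, whatever step sizes are used.

We have not characterized the individual unordered schedules that ensure convergence; for these we proved only sufficiency. When the solution is not unique, convergence to a single point is proved only under the hypotheses of Theorem 3.11.
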